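# Meta Word Embeddings of Nearly Logarithmic Distortion from Isometric Sources with Different Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-embedding should cover every word that appears in some source embedding and keep the geometry that each source provides. We study how far these two goals conflict in the worst case. Suppose that each of $N$ sources represents a common metric exactly, but only on its own vocabulary. We prove that the joint vocabulary has a Euclidean embedding with distortion $O(\log N\,(\log\log N)^3)$. The bound does not depend on the number of words, the dimensionalities of the sources or the way their vocabularies overlap. It matches the known $\Omega(\log N)$ lower bound up to the $(\log\log N)^3$ factor, whereas the best bound we know of in the literature is polynomial in $N$. Up to that factor, this answers a question of Mendel and Naor and of Makarychev and Makarychev on unions of isometrically Euclidean metric spaces. A semidefinite program that sees only the sources finds a meta-embedding with the same guarantee on all word pairs that share a source.

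## 1 Introduction

Pre-trained word embeddings come from different corpora and therefore have different vocabularies. Meta-embedding learning merges several such *source* embeddings into one, and wider coverage is one of its two stated purposes. Bollegala [2022] analysed the other purpose, accuracy, by bounding the Pairwise Inner Product (PIP) loss of weighted concatenation. That analysis assumes a common vocabulary and leaves missing words to be predicted beforehand.

Coverage can have a geometric cost even when no source makes an error. Suppose that words have true semantic distances and that every source reproduces them exactly on its own vocabulary. Each vocabulary is then Euclidean, but their union need not be. In that case every meta-embedding distorts some distances, however it is learnt.

How large can this distortion be? If each of $N$ sources contains one word, the worst case is $\Theta(\log N)$ [Bourgain, 1985; Linial *et al.*, 1995]. Large sources could be much worse. They can approach one another at many places and scales, and merging them one at a time may lose a constant factor at each merge.

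**Contributions:** We show that isometric sources of arbitrary size are hardly worse than single words. Every metric space covered by $N$ isometrically Euclidean subsets embeds in Hilbert space with distortion $O(\log N(\log\log N)^3)$. The worst-case distortion is therefore $(\log N)^{1+o(1)}$. We do not determine whether the $\log\log N$ factors can be removed.

The proof turns a dual certificate of large distortion into a one-parameter family of electrical networks. We estimate this family where its conductances are nonnegative, and continue the estimate analytically to a point where some are negative. As a consequence, we obtain a guarantee for an unsupervised method that uses only the PIP matrices of mutually consistent sources.

## 2 Related Work

Yin and Schütze [2016] predict missing source vectors by linear maps, and Bollegala *et al.* [2018] avoid prediction by preserving local neighbourhoods. Yin and Shen [2018] introduced the PIP loss, which Bollegala [2022] applied to concatenation. None of these works bounds the distortion caused by merging vocabularies.

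The underlying question has been studied in metric geometry. Mendel and Naor [2013] asked whether Bourgain's theorem remains true when points are replaced by Euclidean subsets. Makarychev and Makarychev [2016] used Kirszbraun's theorem to embed a union of two such subsets with bounded distortion. For $N$ isometric pieces they obtained $2^{O(N)}$, noted the lower bound $\Omega(\log N)$, and asked for the true value (their Question 6).

The closest work is by Chakarov *et al.* [2026]. They obtain $O(\log N)$ under the stronger hypothesis that each piece remains Euclidean when any two points are added to it. Without that hypothesis their bound is polynomial in $N$. They also treat pieces of constant distortion, which we do not.

Several of our tools are borrowed. Distances to random subsets come from Bourgain [1985], and gluing maps at location-dependent scales follows the idea of Krauthgamer *et al.* [2005]. Truncation by positive definite kernels goes back to Schoenberg [1938]. The forward–backward martingale decomposition is due to Lyons and Zheng [1988], and Naor *et al.* [2006] applied it to metric embeddings. Schild *et al.* [2018] analyse electrical flows by successive Schur complements, averaging over what to eliminate next.

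## 3 Meta-Embedding across Vocabularies

Let $s_1,\dots,s_N$ be source embeddings, where $s_j$ maps a vocabulary $\mathcal V_j$ into a Euclidean space of any dimensionality. The joint vocabulary $\mathcal V=\bigcup_j\mathcal V_j$ carries an *ideal* metric $d$, which may be any metric. A source is *isometric* if
$$\|s_j(x)-s_j(y)\|=d(x,y)\qquad\text{for all }x,y\in\mathcal V_j.$$
A map $F$ from $\mathcal V$ to a Hilbert space has *distortion at most $K$* if
$$d(x,y)\le\|F(x)-F(y)\|\le K\,d(x,y)\qquad\text{for all }x,y\in\mathcal V. \tag{1}$$

### 3.1 Two Observations

**First**, squared distances are linear in the PIP matrix $\Gamma_{xy}=\langle F(x),F(y)\rangle$. For finite $\mathcal V$, minimising the distortion is therefore a semidefinite program.

**Second**, this program has a useful dual. For weights $c_e$ on unordered pairs $e=\{x,y\}$, write
$$c(f)=\sum_e c_e\|f(x)-f(y)\|^2 .$$
Linial *et al.* [1995] showed that if $K$ is the least distortion of a finite metric space with at least two points, then there are weights $P_e,Q_e\ge0$ such that
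$$\sum_eP_e\,d(e)^2=1,\qquad \sum_eQ_e\,d(e)^2=K^2,\qquad Q(f)\le P(f) \tag{2}$$
for every Hilbert-valued $f$.

### 3.2 Distortion in Meta-Embedding

**Theorem 1.** *There is a universal constant $C$ with the following property. If a metric space $(\mathcal V,d)$ is covered by the vocabularies of $N\ge3$ isometric sources, then it embeds in Hilbert space with distortion at most*
$$C\log N\,(\log\log N)^3 .$$

*Proof.* See Appendix A. ∎

We outline the argument. Regard $P+tQ$ as the conductances of a network. Its energy, measured with $d^2$, is $1+tK^2$. We eliminate its vertices in groups, each lying close to one source. For $t\ge0$, the energy lost at each elimination is nearly the energy lost by a Hilbert-valued map built from that source. Let $D(t)$ be the sum of the latter losses. Then $D(t)$ approximates $1+tK^2$ on an interval of nonnegative $t$.

Since $Q(f)\le P(f)$, the energy of Hilbert-valued maps stays positive semidefinite for small negative $t$. Hence $D(t)\ge0$ there, while $1+tK^2$ is very negative if $K$ is large. The function $D$ is holomorphic in a fixed disc, where it is bounded by $K^2(\log N)^{O(1)}$. The maximum principle carries the approximation to negative $t$ of order $(\log\log N)^{-2}$, and this bounds $K$.

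### 3.3 Learning without the Ideal Metric

A learner sees the sources but not $d$. A *chain* is a sequence of words in which each consecutive pair shares a source. Its length is the sum of the distances between consecutive words, each measured in some source containing both. Call injective sources on finite vocabularies *consistent* if no chain between two words $x,y\in\mathcal V_j$ is shorter than $\|s_j(x)-s_j(y)\|$.

Consider the program that minimises $\gamma$ over $\Gamma\succeq0$ subject to
$$\|s_j(x)-s_j(y)\|^2\le\Gamma_{xx}+\Gamma_{yy}-2\Gamma_{xy}\le\gamma\,\|s_j(x)-s_j(y)\|^2 \tag{3}$$
for all $j$ and all $x,y\in\mathcal V_j$.

**Corollary 1.** *For $N\ge3$ consistent sources, the optimum of (3) satisfies $\sqrt\gamma=O(\log N(\log\log N)^3)$. There are consistent sources for which $\sqrt\gamma=\Omega(\log N)$.*

*Proof.* Let $d$ be the length of a shortest chain, or a sufficiently large constant when no chain exists. Consistency makes every source isometric for $d$, so Theorem 1 applies. For the lower bound, take a metric on $\lfloor\sqrt N\rfloor$ points that needs distortion $\Omega(\log N)$ [Linial *et al.*, 1995]. Make every pair of points a source, repeating sources to obtain exactly $N$. ∎

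Program (3) uses only the PIP matrices of the sources and can be solved to any fixed accuracy in polynomial time. Factorising $\Gamma$ gives the meta-embedding. A random projection reduces its dimensionality to $O(\log|\mathcal V|)$ at the cost of a constant factor [Johnson and Lindenstrauss, 1984].

## 4 Conclusion

Merging $N$ isometric sources costs distortion $(\log N)^{1+o(1)}$ in the worst case. The three factors of $\log\log N$ in our bound come from the choice of scales, a moment estimate and the analytic continuation. Whether $O(\log N)$ holds remains open.

## 5 Ethical Considerations

This work is theoretical and uses no data. A meta-embedding that preserves the geometry of its sources can also preserve the social biases encoded in that geometry.

---

# Appendix

## A Proof of Theorem 1

We prove that a metric space covered by $N$ isometric sources has distortion $O(\log N(\log\log N)^3)$. The least Hilbert distortion of a metric space is the supremum of that of its finite subsets, by the usual ultraproduct argument. We may therefore assume that $\mathcal V$ is finite, that $|\mathcal V|\ge2$, and that every $\mathcal V_j$ is nonempty.

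Let $K$ be the least distortion. Fix $F$ as in (1) and $P,Q$ as in (2), and put $w=P+Q$. Then
$$w(f)\le2P(f)\ \text{ for every Hilbert-valued }f,\qquad w(F)\le2K^2. \tag{4}$$

We write $\lesssim$ for inequality up to a universal constant. When a pair of words is understood, $\Delta f$ is the difference of the values of $f$ on that pair and $d$ is its distance. The vectors $\mathbf e_x$, $x\in\mathcal V$, are orthonormal. Set
$$L=\max\{L_0,\lceil\log_2N\rceil+1\},\qquad p=11\log_2L,\qquad A=4320\,p,$$
$$\Lambda=KL^2,\qquad W=L\log^2L .$$
The universal constant $L_0\ge4$ is chosen at the end, and no implicit constant depends on it. We will show that $K\lesssim W\log L$.

### A.1 Truncation and Imputation

**Lemma 1.** *There is a Hilbert-valued map $\tau(u,a)$, defined for $u$ in a Hilbert space and $a\ge0$, such that $\tau(u,0)=0$ and, with $\eta=\|u-v\|$,*
$$\tfrac12\min\{\eta^2,a^2+b^2\}\le\|\tau(u,a)-\tau(v,b)\|^2\le\eta^2+2(a-b)^2,$$
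$$0\le\eta^2-\|\tau(u,a)-\tau(v,a)\|^2\le\eta^4/a^2\qquad(a>0).$$

*Proof.* For $a,b>0$, the kernel
$$\frac{2a^2b^2}{a^2+b^2+\eta^2}=2\int_0^\infty a^2e^{-\xi a^2}\,b^2e^{-\xi b^2}\,e^{-\xi\|u-v\|^2}\,d\xi$$
is positive semidefinite. Let $\tau$ be its feature map, and set $\tau(u,0)=0$. Unless $a=b=0$,
$$\|\tau(u,a)-\tau(v,b)\|^2=\frac{(a^2-b^2)^2+\eta^2(a^2+b^2)}{a^2+b^2+\eta^2}.$$
All the bounds follow from this formula and $(a+b)^2\le2(a^2+b^2)$. ∎

Let $\delta$ be the least positive distance in $\mathcal V$, and put $r_j(x)=d(x,\mathcal V_j)+\delta$.

**Lemma 2.** *For each $j$ there is a Hilbert-valued map $\hat s_j$ on $\mathcal V$ such that, for all pairs $x,y$,*
$$\|\Delta\hat s_j\|\le2\|\Delta F\|,\qquad\big|\,\|\Delta\hat s_j\|-d\,\big|\le3\big(r_j(x)+r_j(y)\big).$$

*Proof.* Let $u(x)$ be the vector that $s_j$ assigns to a word of $\mathcal V_j$ nearest to $x$. Since $s_j$ is isometric, $|\,\|\Delta u\|-d\,|\le r_j(x)+r_j(y)$. Hence the map
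$$(F(x),r_j(x)\mathbf e_x)\mapsto u(x)$$
is $2$-Lipschitz. By Kirszbraun's theorem [1934], a Lipschitz map from a subset of one Hilbert space to another extends to the whole space with the same constant. Let $\hat s_j(x)$ be the value of such an extension at $(F(x),0)$. Then $\|\hat s_j(x)-u(x)\|\le2r_j(x)$, and both bounds follow. ∎

### A.2 Random Scales

Give each source an independent *level* in $\{1,\dots,L\}$, which is at least $k$ with probability $2^{1-k}$. Put $\rho_{L+1}=\operatorname{diam}\mathcal V+\delta$. For $k\le L$, let $\rho_k(x)$ be the minimum of $\rho_{L+1}$ and of $r_j(x)$ over all sources of level at least $k$. Thus $\rho_1=\delta$. Define
$$\sigma_0=\delta,\qquad\sigma_{2k-1}=\min\{2\rho_k,\rho_{k+1}\},\qquad\sigma_{2k}=\rho_{k+1}\qquad(1\le k\le L).$$
The functions $\sigma_0\le\dots\le\sigma_{2L}$ are positive and $2$-Lipschitz.

For $1\le h\le2L$, let $\theta_h=\frac14\max\{\xi_h,1/L\}$, where the $\xi_h$ are uniform on $[0,1]$ and independent of each other and of the levels. Call $h$ *usable at $x$* if
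$$\sigma_h(x)-\sigma_{h-1}(x)\ge\theta_h\sigma_h(x).$$
For $0\le h\le2L$, let $h^+(x)$ be the first index after $h$ that is usable at $x$, or $2L+1$ if there is none. Put
$$Z_h(x)=\big(\sigma_{h^+(x)-1}(x)/\sigma_h(x)\big)^2\ge1 .$$

If an even index $2k$ is usable at $x$, then $\sigma_{2k-1}(x)=2\sigma_{2k-2}(x)$, so $2k-1$ is usable too. Consequently,
$$h+1<h^+(x)\le2L\ \Longrightarrow\ h^+(x)\text{ is odd and }\ \sigma_{h^+(x)}(x)^2\le4\,\sigma_h(x)^2Z_h(x). \tag{5}$$

For $h\ge1$ and each source $j$ of level $\lceil h/2\rceil$, define
$$\psi_{h,j}=(\sigma_h-r_j)_+/\theta_h,\qquad\varphi_{h,j}=\min\{r_j,\,2\psi_{h,j}\}.$$
Concatenate these functions over all such $j$ to form
$$G_h=\big(F/K,\ \sigma_h,\ (\psi_{h,j})_j,\ (\varphi_{h,j})_j\big),$$
and let $G_0(x)=\delta\mathbf e_x$. In all cases $|\Delta\sigma_h|\le\|\Delta G_h\|$. Let $m_h(e)$ be the number of $j$ for which $\psi_{h,j}$ is nonzero at an end of $e$, and put
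$$U_h=\sum_{e=\{x,y\}}w_e\|\Delta G_h\|^2\big(Z_h(x)+Z_h(y)\big)\ \ge\ 2w(G_h).$$

**Lemma 3.** *The levels and the thresholds $\theta_h$ can be fixed so that*
$$\sum_{h=0}^{2L}\sqrt{U_h}\lesssim L\log L,\qquad\sum_{h=1}^{2L}\sum_eP_e\,d(e)^2m_h(e)\lesssim L .$$

*Proof.* Let $k=\lceil h/2\rceil$. If $\psi_{h,j}(x)>0$, then $r_j(x)<\rho_{k+1}(x)$. For $k<L$, condition on the set of sources of level at least $k$, and sort it by $r_j(x)$. The $i$-th source can satisfy this inequality only if the first $i$ all have level exactly $k$, which has probability $2^{-i}$. For $k=L$, the expected number of sources of that level is $N2^{1-L}\le1$. Hence $\mathbb E\,m_h(e)\le2$.

Next, fix the levels and a word $x$. We claim that $\mathbb E Z_h(x)\le8$. Put $\zeta=1-\sigma_{h-1}(x)/\sigma_h(x)$. There are three cases.

- If $\zeta\ge1/4$, then $h$ is usable and $Z_{h-1}=1$.
- If $1/(4L)\le\zeta<1/4$, then $h$ is usable with probability $4\zeta$, so
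$$\mathbb EZ_{h-1}=4\zeta+\frac{1-4\zeta}{(1-\zeta)^2}\,\mathbb EZ_h\le4\zeta+(1-2\zeta)\,\mathbb EZ_h\le\max\{2,\mathbb EZ_h\}.$$
- If $\zeta<1/(4L)$, then $\mathbb EZ_{h-1}\le(1-\frac1{4L})^{-2}\,\mathbb EZ_h$.

The claim follows because $Z_{2L}=1$ and $(1-\frac1{4L})^{-4L}\le4$.

Given the levels, $Z_h$ depends only on the thresholds after $h$, and $G_h$ only on $\theta_h$. Averaging $U_h$ over the later thresholds therefore gives at most $16w(G_h)\le32P(G_h)$, by (4). For $h\ge1$,
$$\|\Delta G_h\|^2\le\big(5+45\,\theta_h^{-2}m_h(e)\big)\,d(e)^2,$$
so $\mathbb E[U_h\mid\theta_h]\lesssim\theta_h^{-2}$. It follows that
$$\mathbb E\sqrt{U_h}\lesssim\mathbb E\,\theta_h^{-1}=4(1+\ln L).$$
Also $\mathbb EU_0\lesssim1$, because $\|\Delta G_0\|^2\le2d^2$. Markov's inequality now gives both bounds simultaneously. ∎

We fix such a choice from now on.

### A.3 Local Embeddings

A *label* is a triple $\lambda=(h,j,i_0)$, where $1\le h\le2L$, the source $j$ has level $\lceil h/2\rceil$, and $i_0\in\{0,1,2\}$. There are $6N$ labels. A word $x$ *carries* $\lambda$ if
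$$h\text{ is usable at }x,\qquad r_j(x)\le\sigma_{h-1}(x),\qquad\lfloor\log_2\sigma_h(x)\rfloor\equiv i_0\pmod3 .$$
In that case $\psi_{h,j}(x)\ge\sigma_h(x)$.

If $h$ is usable at $x$, then $x$ carries a label with first entry $h$. Indeed, for $k=\lceil h/2\rceil$ we have $\rho_k(x)<\rho_{k+1}(x)$. Hence some source of level exactly $k$ has $r_j(x)=\rho_k(x)\le\sigma_{h-1}(x)$.

For $\lambda=(h,j,i_0)$ and $i\in\mathbb Z$, define
$$a_i=\min\big\{2^i,\ 2\psi_{h,j},\ 4(\sigma_h-2^{i-1})_+,\ (2^{i+2}-\sigma_h)_+\big\},\qquad X_\lambda=\bigoplus_{i\equiv i_0\ (\mathrm{mod}\ 3)}\tau(\hat s_j,\Lambda a_i).$$
At each word, at most one block of $X_\lambda$ is nonzero. Call a pair $(x,y)$ *$h$-near* if
$$\|\Delta G_h\|\le\tfrac1{25}\min\{\sigma_h(x),\sigma_h(y)\}.$$

**Lemma 4.** *The maps $X_\lambda$, $\lambda=(h,j,i_0)$, have the following properties.*

*(a) On every pair, $d+\|\Delta X_\lambda\|\lesssim\Lambda\|\Delta G_h\|$.*

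*(b) $\sum_\lambda P(X_\lambda)\lesssim\Lambda^2L^3$.*

*(c) Suppose that $x$ carries $\lambda$ and that $(x,y)$ and $(y,y')$ are $h$-near. Then $r_j(z)=\varphi_{h,j}(z)\le2\sigma_h(x)$ for $z\in\{x,y,y'\}$. On the pair $(y,y')$, with $r=r_j(y)+r_j(y')$,*
$$\big|d^2-\|\Delta X_\lambda\|^2\big|\lesssim dr+r^2+L^{-4}\|\Delta F\|^2 .$$

*Proof.* (a) We have $d\le\|\Delta F\|\le K\|\Delta G_h\|$ and $|\Delta a_i|\le4\|\Delta G_h\|$. At most two blocks contribute to $\Delta X_\lambda$. Apply Lemmas 1 and 2 to each.

(b) Each $a_i$ is $24L$-Lipschitz, so $\|\Delta X_\lambda\|\lesssim\Lambda Ld$. Moreover $X_\lambda$ vanishes wherever $\psi_{h,j}$ does. Apply the second bound of Lemma 3.

(c) Write $\sigma=\sigma_h(x)$ and $i=\lfloor\log_2\sigma\rfloor$. Each of the three words $z$ satisfies $\|G_h(z)-G_h(x)\|\le\sigma/10$. Therefore
$$0.9\sigma\le\sigma_h(z)\le1.1\sigma,\qquad\psi_{h,j}(z)\ge0.9\sigma .$$
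This gives $r_j(z)<\sigma_h(z)\le2\psi_{h,j}(z)$, which proves the first assertion. It also gives $a_i(z)=2^i$.

On $(y,y')$ we have $\|\Delta\hat s_j\|\le2K\|\Delta G_h\|\le K2^i$. By Lemma 1,
$$0\le\|\Delta\hat s_j\|^2-\|\Delta X_\lambda\|^2\le(K/\Lambda)^2\|\Delta\hat s_j\|^2\le4L^{-4}\|\Delta F\|^2 .$$
By Lemma 2, $|d^2-\|\Delta\hat s_j\|^2|\le6dr+9r^2$. ∎

### A.4 The Network

For each pair $e=\{x,y\}$ with $w_e>0$ and each $0\le h\le2L$, put
$$\sigma_h(e)=\min\{\sigma_h(x),\sigma_h(y)\},\qquad\mu_h(e)=w_e\min\Big\{1,\frac{A^2\|\Delta G_h\|^2}{\sigma_h(e)^2}\Big\}.$$
Let $\bar\mu_h(e)=\max_{h'\ge h}\mu_{h'}(e)$ and $\bar\mu_{2L+1}(e)=0$. Note that $\mu_0(e)=w_e$, and that $\mu_{2L}(e)>0$ because $F$ is injective.

We build a network depending on a parameter $t$. Each vertex has a *location* in $\mathcal V$ and a *stage* in $\{0,\dots,2L\}$. There are three kinds of vertex.

- **Hubs.** Each word $x$ that lies in a pair of positive weight has a hub, of location $x$ and stage $0$.
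- **Ports.** Each such pair $e=\{x,y\}$ has two ports, located at $x$ and $y$. They are joined by a *main edge* of conductance $P_e+tQ_e$. Each is joined to the hub at its location with conductance $w_e$. Their stage is the largest $h$ with $\mu_h(e)=w_e$.
- **Anchors.** For $1\le h\le2L$, each port of $e$ has a pendant anchor of stage $h$ at the same location. It is attached with conductance $\bar\mu_h(e)-\bar\mu_{h+1}(e)\le\mu_h(e)$, and is omitted if this is zero.

Only the main edges depend on $t$. Let $\deg v$ be the total conductance at $v$. For $0\le t\le1$, a port of stage $h$ has degree at most $3w_e=3\mu_h(e)$, and a hub has degree $\sum_{e\ni x}\mu_0(e)$. For either end $x$ of $e$ we have $\sigma_h(x)\le\sigma_h(e)+\|\Delta G_h\|$, so
$$\mu_h(e)\,\sigma_h(x)^2\le4A^2w_e\|\Delta G_h\|^2 .$$
We evaluate functions of words at vertices through their locations. The preceding bounds give
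$$\sum_{v\text{ of stage }h}\deg v\cdot\sigma_h(v)^2Z_h(v)\lesssim A^2U_h\qquad(0\le t\le1). \tag{6}$$

Let $\mathcal C_t(f)$ be the energy of a function $f$ on the vertices, that is, the sum over edges of conductance times squared difference. If $f$ depends only on location, then $\mathcal C_t(f)=P(f)+tQ(f)$. For a set $B$ of vertices, put
$$S_t^B(f)=\min\{\mathcal C_t(f'):f'=f\text{ on }B\}.$$

**Lemma 5.** *For real $|t|\le1/24$, this minimum exists and is nondecreasing in $B$. It extends holomorphically to $|t|<1/12$, and $|S_t^B(f)|\le6\,\mathcal C_0(f)$ for complex $|t|\le1/24$.*

*Proof.* It suffices to treat real-valued $f$ and sum over coordinates. Let $\tilde P$ and $\tilde Q$ be the energies of the main edges with weights $P_e$ and $Q_e$. Let $H$ be the energy of the hub–port edges. By (2) and the Cauchy–Schwarz inequality on paths of three steps,
$$\tilde Q(f)\le3Q(f|_{\rm hubs})+3H(f)\le3P(f|_{\rm hubs})+3H(f)\le9\tilde P(f)+12H(f)\le12\,\mathcal C_0(f).$$

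Use $\mathcal C_0$ as an inner product, after dividing out its null space. Then $\tilde Q$ is represented by an operator $T$ with $0\preceq T\preceq12$. Let $\Pi$ be the orthogonal projection onto the image of the functions vanishing on $B$. For real $|t|\le1/24$, the operator $1+tT$ is positive definite, and
$$S_t^B(f)=\langle f,(1+tT)f\rangle-\langle u,(1+t\Pi T\Pi)^{-1}u\rangle,\qquad u=\Pi(1+tT)f .$$
Extend the inner product bilinearly. The right side is then holomorphic for $|t|<1/12$. For $|t|\le1/24$ its modulus is at most $(\frac32+\frac94\cdot2)\,\mathcal C_0(f)$. Monotonicity holds because enlarging $B$ adds constraints. ∎

### A.5 Excursions

Consider a finite network with conductances $c\ge0$, and a set $B$ that can be reached from every vertex. An *excursion* is a path $z_0,\dots,z_m$, with $m\ge1$, whose ends lie in $B$ and whose other vertices do not. Give it the weight
$$\nu_B(z_0,\dots,z_m)=c(z_0,z_1)\prod_{i=1}^{m-1}\frac{c(z_i,z_{i+1})}{\deg z_i}.$$
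This measure is invariant under reversal. The excursions starting at $v\in B$ have total weight $\deg v$. Given its first edge, an excursion is a random walk stopped on $B$, so its length has exponential tails.

On an excursion, $\Delta f$ and $d$ refer to its two ends. The standard network reduction formula (see Lyons and Peres [2016]) states that the least energy of a function equal to $f$ on $B$ is
$$\tfrac12\int\|\Delta f\|^2\,d\nu_B . \tag{7}$$
In our network, $B$ will always contain the anchors of stage $2L$, so it can be reached from every vertex.

**Lemma 6.** *Let $f$ be Hilbert-valued, and let $\mu(v),b(v)\ge0$. Suppose that, for every vertex $v$,*
$$\|f(u)-f(v)\|\le b(v)\ \text{ for all neighbours }u,\qquad\sum_uc(v,u)\|f(u)-f(v)\|^2\le\mu(v)b(v)^2 .$$
*Suppose also that the total conductance $k(v)$ from $v$ to $B$ is at least $\mu(v)$ whenever $v\notin B$. Then*
$$\int\|\Delta f\|^p\,d\nu_B\le(9p)^p\sum_v\mu(v)b(v)^p .$$

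*Proof.* Put $J^p=\sum_v\mu(v)b(v)^p$. Let $\bar f(v)$ be the mean of $f$ after one step of the walk from $v$, and define
$$M=\sum_{i=1}^{m-1}\big(f(z_{i+1})-\bar f(z_i)\big).$$
Given the first edge, this is the final value of a martingale. Its increment at $z_i$ has norm at most $2b(z_i)$ and conditional second moment at most $\mu(z_i)b(z_i)^2/\deg z_i$. Let $M_i$ be its value just before that increment. Taylor's formula for $\|\cdot\|^p$ gives
$$\int\|M\|^p\,d\nu_B\le\frac{p^2}2\int\sum_{i=1}^{m-1}\frac{\mu(z_i)}{\deg z_i}\,b(z_i)^2\big(\|M_i\|+2b(z_i)\big)^{p-2}\,d\nu_B .$$

From $z_i$, the walk enters $B$ at the next step with probability $k(z_i)/\deg z_i$. Write $z=z_{m-1}$ and read $0/0$ as $0$. The last integral then equals
$$\int_{m\ge2}\frac{\mu(z)}{k(z)}\,b(z)^2\big(\|M_{m-1}\|+2b(z)\big)^{p-2}\,d\nu_B .$$
By reversal, $\nu_B\{z_{m-1}=v\}=k(v)$ for $v\notin B$. Also $\mu/k\le1$ and $\|M_{m-1}\|\le\|M\|+2b(z)$. With $Y=\|M\|_{L^p(\nu_B)}$, the inequalities of Hölder and Minkowski give
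$$Y^p\le\tfrac{p^2}2J^2(Y+4J)^{p-2}.$$
If $Y>8pJ$, then $(Y+4J)^{p-2}\le2Y^{p-2}$, so $Y\le pJ$, a contradiction. Hence $Y\le8pJ$.

Let $\hat M$ be the value of $M$ on the reversed excursion. The terms involving $\bar f$ cancel in $M-\hat M$, which gives
$$2\big(f(z_m)-f(z_0)\big)=M-\hat M+\big(f(z_1)-f(z_0)\big)+\big(f(z_m)-f(z_{m-1})\big).$$
By reversal, $\hat M$ has norm $Y$ in $L^p(\nu_B)$. By hypothesis, each of the last two terms has norm at most $J$. Thus $\|\Delta f\|_{L^p(\nu_B)}\le Y+J\le9pJ$. ∎

For $h\ge1$, call a main edge *$h$-cut* if $\mu_h(e)=w_e$. Its ports then have stage at least $h$. Define a function $\kappa_h$ on paths as follows. It is $0$ if the ends of the path are $h$-near, or if the path is a single $h$-cut edge. Otherwise it is $\|\Delta G_h\|^2$.

**Lemma 7.** *Let $0\le t\le1$ and $h\ge1$, and let $B$ contain all vertices of stage at least $h$. Then*
$$\int\kappa_h\,d\nu_B\le2^{-p}A^2U_h .$$

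*Proof.* Every $h$-cut edge has both ends in $B$. Deleting these edges only removes the excursions consisting of one such edge, so we delete them.

For $a\in2^{\mathbb Z}$, put $f_a=\tau(G_h,(60a-\sigma_h)_+)$. On a main edge $e$, Lemma 1 gives $\|\Delta f_a\|^2\le3\|\Delta G_h\|^2$, and $\Delta f_a=0$ unless $\sigma_h(e)<60a$. On all other edges, $\Delta f_a=0$.

At the ports of a remaining main edge $e$, put
$$\mu(v)=\mu_h(e),\qquad b(v)=\frac{2\sigma_h(e)}A\,\mathbf 1\{\sigma_h(e)<60a\}.$$
Put $\mu=b=0$ elsewhere. Such an edge satisfies
$$\|\Delta G_h\|<\sigma_h(e)/A,\qquad w_e\|\Delta G_h\|^2=\mu_h(e)\sigma_h(e)^2/A^2 .$$
Each of its ports has conductance at least $\bar\mu_h(e)\ge\mu_h(e)$ to anchors in $B$. Hence Lemma 6 applies to $f_a$.

Consider a pair that is not $h$-near, and choose $a$ with $a\le\|\Delta G_h\|<2a$. One of its words has $\sigma_h<50a$, so $\|\Delta f_a\|\ge a/2$ by Lemma 1. Therefore $\kappa_h\le\sum_a4a^2(2\|\Delta f_a\|/a)^p$. Integrating and summing the geometric series in $a$,
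$$\int\kappa_h\,d\nu_B\le4\Big(\frac{36p}A\Big)^p\sum_e2\mu_h(e)\sigma_h(e)^p\sum_{a>\sigma_h(e)/60}a^{2-p}\le\Big(\frac{2160p}A\Big)^p\sum_e\mu_h(e)\sigma_h(e)^2 .$$
The last sum is at most $A^2w(G_h)\le A^2U_h$, and $A=4320p$. ∎

### A.6 Eliminating Vertices

A vertex of stage $h$ and location $x$ is *permanent* if $h^+(x)=2L+1$. In particular, all vertices of stage $2L$ are permanent. To each other vertex, assign a label carried by $x$ whose first entry is $h^+(x)$. A *class* is a nonempty set consisting of all vertices with a given stage and label.

Initially $B$ contains all vertices. For $h=0,1,\dots,2L-1$, remove the classes of stage $h$ from $B$ one at a time, in uniformly random order. From here on, $\mathbb E$ refers to these orders. The procedure does not depend on $t$. Define
$$D(t)=\mathbb E\sum_{\rm steps}\Big(S_t^B(X_\lambda)-S_t^{B\setminus R}(X_\lambda)\Big),\qquad g(t)=1+tK^2-D(t),$$
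where a step removes the class $R$, of label $\lambda$, from the current set $B$.

Each label occurs at most once per stage. By Lemmas 4(b) and 5, $g$ is holomorphic for $|t|<1/12$, and
$$|g(t)|\lesssim K^2L^8\quad(t\in\mathbb C,\ |t|\le\tfrac1{24}),\qquad g(t)\le1+tK^2\quad(t\in\mathbb R,\ |t|\le\tfrac1{24}). \tag{8}$$

Now fix $0\le t\le1/24$ and put $\omega(B)=\frac12\int d^2\,d\nu_B$. Initially $\omega(B)=1+tK^2$. The *error* of a step is
$$\varepsilon_R=\big(\omega(B)-\omega(B\setminus R)\big)-\big(S_t^B(X_\lambda)-S_t^{B\setminus R}(X_\lambda)\big).$$
Let $\alpha$ be the restriction of $\nu_B$ to excursions with an end in $R$. Let $\beta$ be the restriction of $\nu_{B\setminus R}$ to excursions that visit $R$. All other excursions are common to $B$ and $B\setminus R$, so
$$\nu_B-\nu_{B\setminus R}=\alpha-\beta . \tag{9}$$

For a class $R$ of stage $h$ and label $(h',j,i_0)$, define
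$$T_R=\sum_{v\in R}\deg v\cdot\sigma_h(v)^2Z_h(v)+\mathbf 1\{h'=h+1\}\,w(\varphi_{h',j}).$$
This does not depend on the order of removal. Let $T_h$ be the sum of $T_R$ over the classes of stage $h$. By (6) and the definition of $G_{h+1}$, we have $T_h\lesssim A^2U_h+U_{h+1}$. Lemma 3 therefore gives
$$\sum_h\sqrt{T_h}\lesssim W,\qquad\sum_hT_h\lesssim W^2,\qquad A^2\sum_hU_h\lesssim W^2 . \tag{10}$$

**Lemma 8.** *At a step of stage $h$, put $E_R=\int d^2\,d(\alpha+\beta)$ and*
$$\chi_h=L^{-4}\|\Delta F\|^2+\Lambda^2\sum_{h''>h}\kappa_{h''}.$$
*Then*
$$|\varepsilon_R|\lesssim\sqrt{T_RE_R}+T_R+\int\chi_h\,d(\alpha+\beta).$$

*Proof.* Let $\lambda=(h',j,i_0)$ be the label of $R$. By (7) and (9),
$$\varepsilon_R=\tfrac12\int\big(d^2-\|\Delta X_\lambda\|^2\big)\,d(\alpha-\beta).$$
We bound the integral of the absolute value of the integrand against $\alpha+\beta$. By reversal, and at the cost of a factor $2$, we may restrict $\alpha$ to excursions that start in $R$.

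Let $y,y'$ be the locations of the start and end of an excursion. Let $x$ be the location of its first vertex in $R$, so that $x$ carries $\lambda$. Under $\alpha$ we have $x=y$. Under $\beta$, the initial segment up to the first visit to $R$ is distributed as $\nu_B$ restricted to excursions from $B\setminus R$ to $R$. In both cases, the event that this first vertex is $v$ has weight at most $\deg v$.

None of these excursions or initial segments is a single $h'$-cut edge. Each contains a vertex of $R$, whose stage is $h<h'$.

*Excursions for which $(x,y)$ or $(y,y')$ is not $h'$-near.* If $(y,y')$ is not near, then Lemma 4(a) bounds the integrand by $O(\Lambda^2\kappa_{h'})$. If $(y,y')$ is near but $(x,y)$ is not, then
$$\|G_{h'}(y)-G_{h'}(y')\|\le\tfrac1{25}\sigma_{h'}(y)\le\tfrac{26}{25}\|G_{h'}(x)-G_{h'}(y)\| .$$
The integrand is then $O(\Lambda^2)$ times the value of $\kappa_{h'}$ on the initial segment. Together these excursions contribute $O\big(\Lambda^2\int\kappa_{h'}\,d(\alpha+\beta)\big)$, with $\alpha$ unrestricted.

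*Excursions for which both pairs are $h'$-near.* Here Lemma 4(c) applies. By Cauchy–Schwarz, it is enough to show that the integral of $r^2$ over these excursions is $O(T_R)$, where $r=r_j(y)+r_j(y')$.

If $h'>h+1$, then Lemma 4(c) and (5) give $r^2\lesssim\sigma_h(x)^2Z_h(x)$, which suffices.

If $h'=h+1$, then $r_j(x)\le\sigma_h(x)$. Writing $\varphi=\varphi_{h',j}$, Lemma 4(c) gives
$$r\le2\sigma_h(x)+2|\varphi(x)-\varphi(y)|+|\varphi(y)-\varphi(y')| .$$
By (7), the integral of $|\Delta\varphi|^2$ against either $\nu_B$ or $\nu_{B\setminus R}$ is at most $2\mathcal C_t(\varphi)\le2w(\varphi)$. So the integral of $r^2$ is again $O(T_R)$. ∎

**Lemma 9.** *For $0\le t\le1/24$,*
$$|g(t)|\lesssim WK\sqrt t+W^2+K^2/L^2 .$$

*Proof.* Let $\chi$ be a nonnegative function of paths, integrable against each $\nu_B$. Suppose that $m$ classes of the current stage remain. An excursion has ends in at most two of them, so the conditional expectation of $\int\chi\,d\alpha$ at the next step is at most $\frac2m\int\chi\,d\nu_B$. By (9),
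$$\alpha+\beta=2\alpha+\nu_{B\setminus R}-\nu_B,$$
and the last two terms telescope. For consecutive steps of one stage, indexed by $m\in I$, we obtain
$$\mathbb E\sum_{m\in I}\int\chi\,d(\alpha+\beta)\le\Big(1+4\sum_{m\in I}\frac1m\Big)\max\,\mathbb E\int\chi\,d\nu_B . \tag{11}$$
The maximum is over the times in that stage, including its end.

Let $E^*$ be the maximum of $\mathbb E\,\omega(B)$ over all times. Consider a stage $h$ with $m_0\le6N$ classes, and split its steps into the blocks
$$I_b=\{m:\ 2^{-b-1}m_0<m\le2^{-b}m_0\},\qquad b\ge0 .$$
Each block has $\sum_{m\in I_b}1/m\le2$, so (11) with $\chi=d^2$ gives $\mathbb E\sum_{I_b}E_R\lesssim E^*$. The class removed at any fixed step is uniform among the $m_0$ classes, so $\mathbb E\sum_{I_b}T_R\le2^{-b}T_h$. Applying Cauchy–Schwarz in each block and summing over $b$,
$$\mathbb E\sum_{\text{stage }h}\sqrt{T_RE_R}\lesssim\sqrt{T_hE^*}. \tag{12}$$

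Throughout stage $h$, the set $B$ contains all vertices of later stages. By (4), (7), (10) and Lemma 7, and since $2^{-p}=L^{-11}$,
$$\int\chi_h\,d\nu_B\lesssim K^2L^{-4}+\Lambda^22^{-p}W^2\lesssim K^2L^{-4}.$$
Apply (11) to the whole stage, for which $\sum1/m\lesssim L$. Over all $2L$ stages, the terms involving $\chi_h$ in Lemma 8 then contribute $O(K^2/L^2)$.

Combining this with (10) and (12), the total error $\mathcal E=\mathbb E\sum_{\rm steps}|\varepsilon_R|$ satisfies
$$\mathcal E\lesssim W\sqrt{E^*}+W^2+K^2/L^2 .$$
Every difference $S_t^B(X_\lambda)-S_t^{B\setminus R}(X_\lambda)$ is nonnegative, so $E^*\le1+tK^2+\mathcal E$. Substituting this and absorbing the term $W\sqrt{\mathcal E}$ gives
$$\mathcal E\lesssim WK\sqrt t+W^2+K^2/L^2 .$$

At the end, $B$ is the set $B_\infty$ of permanent vertices. A permanent vertex of stage $h$ has $\sigma_h^2Z_h=\rho_{L+1}^2\ge(\operatorname{diam}\mathcal V)^2$. By (6) and (10),
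$$\omega(B_\infty)\le(\operatorname{diam}\mathcal V)^2\sum_{v\in B_\infty}\deg v\lesssim W^2 .$$
Finally, telescoping gives $g(t)=\omega(B_\infty)+\mathbb E\sum_{\rm steps}\varepsilon_R$. ∎

### A.7 Continuation to Negative Conductances

*Proof of Theorem 1.* Put $\ell=250\ln L$. On the half-disc $\operatorname{Re}z\ge0$, $|z|\le1/5$, consider the holomorphic function
$$\Phi(z)=\frac{g(-z^2)\,\exp\big(-\ell(z-z^2)\big)}{1+\ell z}.$$
On this half-disc we have $\operatorname{Re}(z-z^2)\ge|z|^2$ and $|1+\ell z|\ge\max\{1,\ell|z|\}$.

On the straight part of the boundary, $-z^2=|z|^2\in[0,1/25]$, so Lemma 9 gives
$$|\Phi(z)|\lesssim WK/\ell+W^2+K^2/L^2 .$$
On the arc, (8) gives $|\Phi(z)|\lesssim K^2L^8\exp(-\ell/25)=K^2/L^2$. By the maximum principle, the displayed bound also holds at $z=1/\ell$. At that point $|\Phi|\ge|g(-\ell^{-2})|/6$.

The second part of (8) says that $g(-\ell^{-2})\le1-K^2/\ell^2$. Hence, for a universal constant $C_1$,
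$$\frac{K^2}{\ell^2}\le1+C_1\Big(\frac{WK}\ell+W^2+\frac{K^2}{L^2}\Big).$$
Choose $L_0$ so that $2C_1\ell^2\le L^2$ for all $L\ge L_0$. The last term can then be absorbed on the left, and solving the quadratic inequality gives $K/\ell\lesssim W$. Therefore
$$K\lesssim L\log^3L=O\big(\log N\,(\log\log N)^3\big).\qquad∎$$
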